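# Gaussian graphical model estimation under multiplicative measurement error with arbitrary mean

Claude

*Autonomous unpublished manuscript*

## Public summary

- Under independent errors with known second moments and bounded fourth moments, the edge strengths of a sparse, well-conditioned Gaussian graphical model can be estimated whatever the mean of the multiplicative error.
- When that mean is known and nonzero, the signed entries can be estimated in polynomial time without an irrepresentable condition.
- When the dimension is at least the cube of the degree, the minimax error at mean zero has two phase transitions in the degree, and we find its sharp exponent between them.

**Abstract:** The usual corrections for independent multiplicative errors divide by the squared mean $\mu^2$ of the multiplier, so they fail as $\mu\to0$. We study entrywise estimation of a $p\times p$ precision matrix with degree at most $K$ and spectrum in a fixed interval $[1/M,M]$. The additive and multiplicative errors are independent across entries, with known second moments and bounded fourth moments. Let $n$ be the sample size and $N=n/\log p$. For known $\mu\ne0$, a polynomial-time estimator has error $O(\mu^{-2}N^{-1/2}+K\mu^{-4}N^{-1})$. Our main result is a second estimator, based on exhaustive search, that recovers the magnitudes of the entries with a bound free of $\mu$. For $p\ge K^3$ we prove minimax lower bounds over the error laws. The first rate, capped at one, is optimal for $|\mu|\ge N^{-1/8}$. At $\mu=0$, the minimax error for the magnitudes has order $e^{\Theta(K)}N^{-1/4}$ when $K\le c\log N$. As $N\to\infty$, it is polynomially small exactly when $K=O(\log N)$, and it vanishes exactly when $K=N^{o(1)}$. Between these two thresholds we determine its logarithm with the sharp constant.

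**Keywords:** Gaussian graphical model; multiplicative error; minimax rate; principal minors

**2020 Mathematics Subject Classification:** 62H22; 62C20

## 1 Introduction

The nonzero entries of a Gaussian precision matrix are the edges of its conditional independence graph. Entrywise error bounds therefore tell us which edges of a genetic, financial or social network can be found from data.

For clean data, the two main approaches are penalized likelihood [1] and columnwise regression [2, 3]. Write $N=n/\log p$ and let $K$ be the maximal degree. Ren et al. [4] showed that the optimal entrywise rate is $N^{-1/2}+K/N$ when the spectrum is bounded, $K\le cN$, and $p$ exceeds a power of $K$ greater than two. One-step corrections are studied in Ref. [5].

For corrupted data, Refs. [6–8] replace the sample covariance matrix by an unbiased surrogate. Ref. [9] develops inference under uneven missingness, and Ref. [10] gives a Bayesian treatment of additive Gaussian errors. Our starting point is Theorem 1 of Wang [11], which bounds the entrywise error of the COCOISEE estimator by $O(\lambda)$. Here $\lambda$ is a penalty level, which we take to have the usual order $N^{-1/2}$. That theorem assumes $K\lambda\to0$, i.i.d. sub-Gaussian errors, and closeness, restricted eigenvalue and irrepresentable conditions.

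For independent multipliers with mean $\mu$, the surrogates in Refs. [6, 7, 11] divide by $\mu^2$. They deteriorate when the signs of the measurements are unreliable, and they are undefined at $\mu=0$. This last case includes observing only the magnitudes of the variables. We know of no earlier high-dimensional guarantee for it.

We improve the theorem of Ref. [11] in three ways, using different estimators.

- Theorem 1 gives its rate under a bounded spectrum and fourth moments alone. For fixed $\mu\ne0$, consistency needs $K=o(N)$ instead of $K=o(N^{1/2})$.
- Theorem 2, the main result, bounds the error in the magnitudes uniformly over all $\mu$, including $\mu=0$.
- Theorem 3 gives lower bounds for $p\ge K^3$. Corollary 1 states the ranges in which they match the upper bounds.

Theorem 1 combines known tools: iterative hard thresholding [12], median-of-means gradients [13] and a one-step correction [5]. Theorem 3(a) adapts the sparse mixture argument of Ref. [4].

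The closest precedent for Theorems 2 and 3(b) is the work of Urschel et al. [14] on determinantal point processes. They learn a kernel up to signs from its principal minors, and they obtain lower bounds by changing the sign of a cycle. In their problem the minors are probabilities of observable events and the nonzero entries are bounded below. Here the minors must be extracted from noisy squares, and the target is the inverse matrix. We also borrow polynomial approximation of the inverse from Ref. [15], the search over conditional variances from Ref. [16], and the multiplicativity of $\chi^2$-information along a path from Ref. [17].

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $e_j$ for a coordinate vector. The principal submatrix of $\Sigma$ on $T$ is $\Sigma_T$, and $\omega_j$ is the $j$th column of $\Omega$. The coefficient of $t^h$ in $f$ is $\mathrm{coef}_h f$. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C,\dots$, and those implicit in $\asymp$, depend only on the numbers $M>1$ and $B\ge1$ of Section 3.1. Throughout, $K\ge1$, $p\ge3$, and
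$$N=\frac n{\log p}\ge3,\qquad q=\frac{M-1}{M+1},\qquad \lambda_\mu=\frac1{\mu^2\sqrt N}\quad(\lambda_0=\infty).$$

## 2 Gaussian graphical model under general measurement errors

### 2.1 Model setting

Let the $n$ rows of $(X_{ij})$ be independent Gaussian vectors with mean zero and covariance $\Sigma=(\sigma_{jk})$. Put $\Omega=(\omega_{jk})=\Sigma^{-1}$. We observe
$$Z_{ij}=m_{ij}X_{ij}+a_{ij}. \tag{1}$$
This covers additive errors, multiplicative errors and missing data. We drop the index $i$ for a generic row.

The second moment of the multiplier is known, and we rescale the data so that $Em_j^2=1$. Write $\mu=Em_j\in[-1,1]$ and $\tau^2=Ea_j^2$. The procedures use $M$, $K$ and $\tau$, and only the first uses $\mu$. Under Condition 2 below, the variables
$$Y_j=Z_j^2-\tau^2$$
are independent given $X$, and
$$E(Y_j\mid X)=X_j^2,\qquad E(Y_j^2\mid X)\le E(Z_j^4\mid X)\le 8B(1+X_j^4). \tag{2}$$

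If the multiplier is symmetric, then $\Omega$ and $D\Omega D$ give the same data law for every diagonal sign matrix $D$. A guarantee for all $\mu$ therefore cannot concern the signed entries. We estimate the magnitudes $|\omega_{jk}|$, which determine the graph and its edge strengths.

### 2.2 Scalable estimation when the mean is nonzero

For one row, define the matrix $S$ by $S_{jj}=Y_j$ and $S_{jk}=Z_jZ_k/\mu^2$ for $j\ne k$. Then $ES=\Sigma$.

For a statistic $\xi$ of one row, the median of means $\mathrm{MoM}_{y,x}(\xi)$ is computed from $\lfloor y\rfloor$ rows. Split them into $\lceil8x\rceil$ equal groups, discard the remainder, and take the median of the group means. Return zero if there are fewer rows than groups.

**Algorithm 1.** Set $\theta=1-M^{-4}$, $U=\lceil\log n/\log(1/\theta)\rceil$ and $w_1=\dots=w_p=0$.

1. For $u=U-1,\dots,0$, take fresh rows, with $y=(1-\theta)\theta^un/2$ and $x=(u+7)\log p$. For each $j$:
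   - form $w_j-M^{-1}\{\mathrm{MoM}_{y,x}(Sw_j)-e_j\}$, applying MoM coordinatewise;
   - keep its $\lceil(1+M^4)(K+1)\rceil$ coordinates of largest magnitude, or all of them if $p$ is smaller;
   - project onto the Euclidean ball of radius $M$, and call the result $w_j$.
2. Using fresh rows, output $\hat\omega_{jk}=e_k^{\mathrm T}w_j+e_j^{\mathrm T}w_k-\mathrm{MoM}_{n/2,\,6\log p}(w_j^{\mathrm T}Sw_k)$.

### 2.3 Estimation without the mean

In this subsection $T$ ranges over subsets of $\{1,\dots,p\}$ with at most $2K+2$ elements. For $j\in T$, let
$$F_j(T)=(\Sigma_T^{-1})_{jj}=1/\mathrm{Var}(X_j\mid X_{T\setminus j}).$$
This quantity is nondecreasing in $T$, and it equals $\omega_{jj}$ once $T$ contains the support of $\omega_j$. After $X_k$ is removed, the $j$th column of the precision matrix becomes $\omega_j-\omega_k\omega_{jk}/\omega_{kk}$, which has at most $2K+2$ nonzero entries. Hence, for $k\ne j$,
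$$\max_{T\ni j}F_j(T)=\omega_{jj},\qquad \max_{T\ni j,\ T\not\ni k}F_j(T)=\omega_{jj}-\frac{\omega_{jk}^2}{\omega_{kk}}. \tag{3}$$

We estimate $F_j(T)$ through the polynomial $D_T(t)=\det(I-2t\Sigma_T)$. For a power series $f$ in $z=(z_j)_{j\in T}$, define $[f]_t$ by deleting every monomial divisible by some $z_j^2$ and then setting all $z_j=t$. Given a batch of $b\ge|T|$ rows, put $g_i(z)=\prod_{j\in T}(1+z_jY_{ij})$ and
$$\hat D_T(t)=\sum_{v=0}^{|T|}(-1)^v(v+1)\binom bv^{-1}\sum_{A\subset\{1,\dots,b\},\,|A|=v}\Big[\prod_{i\in A}(g_i-1)\Big]_t. \tag{4}$$
The proof of Lemma A.2 shows that (4) is unbiased for $D_T(t)$. Note that $\hat D_T(0)=1$.

There are two ways to pass from $D_T$ to $F_j(T)$. The first uses $F_j(T)=\det\Sigma_{T\setminus j}/\det\Sigma_T$ and gives
$$\tilde F_j(T)=-2\,\frac{\mathrm{coef}_{|T|-1}\hat D_{T\setminus j}}{\mathrm{coef}_{|T|}\hat D_T}, \tag{5}$$
with value zero if the denominator vanishes.

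The second uses
$$\frac{D_{T\setminus j}(t)}{D_T(t)}=\{(I-2t\Sigma_T)^{-1}\}_{jj}=\sum_{h\ge0}(2t)^h(\Sigma_T^h)_{jj}. \tag{6}$$
Let $\mathsf T_h$ be the Chebyshev polynomials. We approximate $1/x$ by
$$P_\ell(x)=1+2\sum_{h=1}^\ell(-q)^h\,\mathsf T_h\Big(\frac{2x-M-M^{-1}}{M-M^{-1}}\Big)=\sum_{h=0}^\ell\pi_hx^h,$$
and set
$$\tilde F_j(T)=\sum_{h=0}^\ell\pi_h2^{-h}\,\mathrm{coef}_h\big(\hat D_{T\setminus j}/\hat D_T\big). \tag{7}$$

**Algorithm 2.** Set $J=\lceil8(2K+5)\log p\rceil$ and $b=\lfloor n/J\rfloor$. If $b<2K+2$, output the identity matrix. Otherwise:

1. On each of $J$ disjoint batches of $b$ rows, compute every $\tilde F_j(T)$ by rule (5) or by rule (7).
2. Let $\hat F_j(T)$ be the median over the batches, projected onto $[1/M,M]$.
3. Put $\hat d_j=\max_{T\ni j}\hat F_j(T)$ and $\hat d_{j,k}=\max_{T\ni j,\,T\not\ni k}\hat F_j(T)$.
4. Output $\hat W_{jj}=\hat d_j$ and $\hat W_{jk}=\{\hat d_k(\hat d_j-\hat d_{j,k})\}^{1/2}$ for $j\ne k$.

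## 3 Theoretical properties

### 3.1 Technical conditions

**Condition 1.** $\Omega$ belongs to the class $\mathcal G(M,K)$ of symmetric matrices with spectrum in $[1/M,M]$ and at most $K$ nonzero off-diagonal entries in each row.

**Condition 2.** The arrays $(m_{ij})$ and $(a_{ij})$ each have i.i.d. entries, and they are independent of each other and of $(X_{ij})$. Moreover $Em_j^2=1$, $Ea_j=0$, $Em_j^4\le B$ and $Ea_j^4\le B$.

Condition 1 is Condition 6 of Ref. [11]. Condition 2 weakens Condition 4 of that paper. For example, it admits the log-normal multipliers used in the simulations there, which are not sub-Gaussian.

### 3.2 Main results

**Theorem 1.** Under Conditions 1 and 2 with $\mu\neq0$, Algorithm 1 runs in polynomial time and, with probability at least $1-p^{-3}$,
$$\|\hat\Omega-\Omega\|_{\max}\le C(\lambda_\mu+K\lambda_\mu^2).$$

For fixed $\mu\ne0$ and $K=O(N^{1/2})$, this is the rate $O(N^{-1/2})$ of Ref. [11]. The next theorem removes $\mu$ from the bound.

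**Theorem 2.** Assume Conditions 1 and 2, with any $\mu\in[-1,1]$. There is a constant $C$ such that Algorithm 2 satisfies, with probability at least $1-p^{-3}$,
$$\max_{j,k}|\hat W_{jk}^2-\omega_{jk}^2|\le\delta\qquad\text{and hence}\qquad\max_{j,k}\big|\hat W_{jk}-|\omega_{jk}|\big|\le\sqrt\delta,$$
in each of the following cases.

(a) Rule (5) is used, and $\delta=e^{CK}N^{-1/2}$.

(b) Rule (7) is used with an integer $1\le\ell\le K$ such that $K^2(CK/\ell)^\ell\le N$, and $\delta=Cq^\ell$.

For bounded degree, the squared entries are thus estimated at rate $N^{-1/2}$ under every error law in Condition 2. Algorithm 2 reads only the $Z_{ij}^2$, so the theorem also holds if an adversary changes the signs of the observations.

To discuss optimality, let $R_\mu$ be the infimum of all $x>0$ for which some estimator $\hat W$ satisfies
$$\Pr\Big(\max_{j,k}\big|\hat W_{jk}-|\omega_{jk}|\big|>x\Big)\le\frac1{20}$$
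for all $\Omega\in\mathcal G(M,K)$ and all error laws in Condition 2 with $Em_j=\mu$. The estimator may use $\mu$ and $\tau$. Put $\nu=\min(\lambda_\mu,N^{-1/4})$.

**Theorem 3.** Let $p\ge K^3$. The following bounds hold even if it is known that $a_j=0$ and $m_j\in\{-1,1\}$.

(a) For every $\mu\in[-1,1]$, $\ R_\mu\ge c\min\{1,\nu+K\nu^2\}$.

(b) Suppose that
$$|\mu|\le\tfrac13K^{-1/2}N^{-1/4}. \tag{8}$$
Then, for every integer $1\le r\le K/2$,
$$R_\mu\ge c\,q^r\min\Big\{1,\ (cK/r)^{(r-1)/2}N^{-1/4}\Big\}.$$

**Corollary 1.** Let $p\ge K^3$.

(i) If $|\mu|\ge N^{-1/8}$, then $R_\mu\asymp\min\{1,\lambda_\mu+K\lambda_\mu^2\}$.

(ii) For every $\mu$, $\ c\nu\le R_\mu\le e^{CK}\nu$.

In the remaining parts assume (8), which holds at $\mu=0$. Limits are along sequences with $N\to\infty$.

(iii) If $K\le c\log N$, then $ce^{cK}N^{-1/4}\le R_\mu\le e^{CK}N^{-1/4}$.

(iv) If $K/\log N\to\infty$ and $\log K=o(\log N)$, then
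$$\log\frac1{R_\mu}=\Big(\frac12\log\frac{M+1}{M-1}+o(1)\Big)\frac{\log N}{\log(K/\log N)}.$$

(v) If $\log N/\log K\to\gamma<\infty$, then eventually $cq^{\gamma/2}\le R_\mu\le Cq^{\gamma/2}$. The constants do not depend on $\gamma$.

(vi) $R_\mu\to0$ if and only if $\log K=o(\log N)$. Also, $R_\mu=O(N^{-\kappa})$ for some $\kappa>0$ if and only if $K=O(\log N)$.

Part (ii) gives the minimax rate for all $\mu$ when the degree is bounded. Parts (i) and (v) show the cost of losing the signs. For fixed $\mu\ne0$, consistency needs only $n\gg K\log p$. At $\mu=0$ and $K\to\infty$, no sample size $K^\gamma\log p$ with fixed $\gamma$ suffices.

**Corollary 2.** Under the assumptions of Theorem 1 or Theorem 2, let $x$ be the corresponding error bound, $C(\lambda_\mu+K\lambda_\mu^2)$ or $\sqrt\delta$. Suppose every nonzero entry of $\Omega$ exceeds $2x$ in magnitude. Then the estimated entries of magnitude greater than $x$ form exactly $\mathrm{supp}(\Omega)$, with probability at least $1-p^{-3}$.

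In particular, if $\omega_0$ is the smallest nonzero magnitude, then $n\ge e^{CK}\omega_0^{-4}\log p$ suffices for graph recovery at every $\mu$.

## 4 Conclusions

Under Conditions 1 and 2, a nonzero multiplier mean is not needed to estimate the edge strengths or the graph. Its absence changes the dependence on the degree, as Corollary 1 quantifies for $p\ge K^3$.

Two questions remain open. First, Algorithm 2 searches over $p^{O(K)}$ sets, and we do not know whether its rates are attainable in polynomial time when $K$ grows. Second, for growing $K$ and $\frac13K^{-1/2}N^{-1/4}<|\mu|<N^{-1/8}$, our upper and lower bounds need not match. This study is theoretical, and we report no simulations.

## Appendix

We use one consequence of Hoeffding's inequality [19] twice. If each of $J$ independent estimates lies in an interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-J/8}$.

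**Lemma A.1.** Assume Conditions 1 and 2 with $\mu\ne0$. For fixed vectors $v,w$, and for $x\ge1$ and $y>0$, with probability at least $1-e^{-x}$,
$$|\mathrm{MoM}_{y,x}(v^{\mathrm T}Sw)-v^{\mathrm T}\Sigma w|\le C\mu^{-2}\|v\|\|w\|\sqrt{x/y}.$$

**Proof.** Write $Z=\mu X+\zeta$. Given $X$, the $\zeta_j$ are independent and centered, so
$$E(v^{\mathrm T}\zeta)^4\le3\sum_{j,k}v_j^2v_k^2E\zeta_j^2\zeta_k^2\le C\|v\|^4.$$
Hence $E(v^{\mathrm T}Z)^4\le C\|v\|^4$. Now
$$\xi:=v^{\mathrm T}Sw=\mu^{-2}\Big\{(v^{\mathrm T}Z)(w^{\mathrm T}Z)-\sum_jv_jw_jZ_j^2\Big\}+\sum_jv_jw_jY_j.$$
The Cauchy–Schwarz and Minkowski inequalities give $(E\xi^2)^{1/2}\le C\mu^{-2}\|v\|\|w\|$.

If there are enough rows, apply Chebyshev's inequality to each group and then the median bound. Otherwise $y<9x$, and $|E\xi|\le(E\xi^2)^{1/2}$ suffices. ∎

**Proof of Theorem 1.** Apply Lemma A.1 at each stage, conditionally on the rows already used. All the resulting bounds hold outside an event of probability at most $\sum_{u\ge0}p^{-u-5}+p^{-4}\le p^{-3}$.

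**Step 1:** The column estimates. At stage $u$, the vector $v$ formed before thresholding satisfies
$$v-\omega_j=(I-\Sigma/M)(w_j-\omega_j)+\Delta,\qquad\|\Delta\|_{\max}\le C\lambda_\mu\sqrt{(u+7)\theta^{-u}}.$$
Here $\|I-\Sigma/M\|\le1-M^{-2}$.

Let $A$ be the retained set and $A_0=\mathrm{supp}(\omega_j)$. If any coordinate is discarded, then $|A\setminus A_0|\ge M^4|A_0|$. Therefore, in all cases,
$$\|v_{A_0\setminus A}\|\le M^{-2}\|v_{A\setminus A_0}\|\le M^{-2}\|(v-\omega_j)_{A\cup A_0}\|.$$
So the thresholded vector is within $(1+M^{-2})\|(v-\omega_j)_{A\cup A_0}\|$ of $\omega_j$. The projection does not increase this distance, since $\|\omega_j\|\le M$.

The new error is thus at most $\theta\|w_j-\omega_j\|+C\sqrt K\|\Delta\|_{\max}$. After the last stage,
$$\|w_j-\omega_j\|\le M\theta^U+C\sqrt K\lambda_\mu\sum_{u\ge0}\theta^{u/2}\sqrt{u+7}\le C\sqrt K\lambda_\mu.$$

**Step 2:** The correction. We have the identity
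$$e_k^{\mathrm T}w_j+e_j^{\mathrm T}w_k-w_j^{\mathrm T}\Sigma w_k-\omega_{jk}=-(w_j-\omega_j)^{\mathrm T}\Sigma(w_k-\omega_k).$$
The right side is at most $CK\lambda_\mu^2$ in magnitude, and the last median of means adds at most $C\lambda_\mu$. The algorithm has $O(\log n)$ stages, each of polynomial cost, and uses at most $n$ rows. ∎

The next lemma is the key to Theorem 2. Its exponent is quadratic in the radius $\rho$, and this produces the sharp constant in Corollary 1(iv).

We need the following case of Theorem 1(i) of Ref. [18]. If a centered Gaussian vector has covariance $\Gamma\preceq\kappa\,\mathrm{diag}(\Gamma)$, then for nonnegative measurable functions $f_j$,
$$E\prod_jf_j(X_j)\le\prod_j\{Ef_j(X_j)^\kappa\}^{1/\kappa}. \tag{A1}$$

**Lemma A.2.** Under Conditions 1 and 2 there is a constant $C_1$ with the following property. Let $|T|\le2K+2$ and $0<\rho\le\rho_0:=1/(16M)$. If $\varepsilon^2:=C_1Ke^{C_1K\rho^2}/b\le1$, then
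$$\Pr\Big(\sup_{t\in\mathbb C,\,|t|\le\rho}|\hat D_T(t)/D_T(t)-1|>\varepsilon\Big)\le\frac18.$$

**Proof.** Let $s=|T|$. For large $C_1$, the assumption implies $b\ge2K+2\ge s$.

**Step 1:** An orthogonal expansion. Put $\phi=Eg_1$ and
$$\Phi(z)=E\exp\Big(\sum_{j\in T}z_jX_j^2\Big)=\det\{I-2\,\mathrm{diag}(z)\Sigma_T\}^{-1/2}.$$
The function $\Phi$ is analytic and has no zeros on $\|z\|_{\max}<1/(2M)$.

By (2), $\phi(z)=E\prod_j(1+z_jX_j^2)$. Thus $\phi$ and $\Phi$ agree modulo the ideal generated by the $z_j^2$, and they may be interchanged inside $[\cdot]_t$. The determinant $\Phi^{-2}$ has degree at most one in each variable, so $[\Phi^{-2}]_t=D_T(t)$.

In (4), substitute $g_i-1=(g_i-\phi)+(\phi-1)$ and expand. We use the identities
$$\frac{\binom{b-u}{v-u}}{\binom bv}=\frac{\binom vu}{\binom bu},\qquad\sum_{v\ge u}(-1)^v(v+1)\binom vux^{v-u}=\frac{(-1)^u(u+1)}{(1+x)^{u+2}},$$
the second as formal power series. The sum over $v$ may be extended beyond $s$, because $[\cdot]_t$ annihilates any product of more than $s$ series without constant term. This gives
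$$\hat D_T(t)-D_T(t)=\sum_{u=1}^s(-1)^u(u+1)\binom bu^{-1}\sum_{|A|=u}\xi_A,$$
where
$$\xi_A=\Big[\Phi^{-|A|-2}\prod_{i\in A}(g_i-\phi)\Big]_t.$$
Integrating $\xi_A$ over any one row in $A$ gives zero. So the $\xi_A$ are centered and orthogonal, and
$$E|\hat D_T(t)-D_T(t)|^2=\sum_{u=1}^s(u+1)^2\binom bu^{-1}E|\xi_{\{1,\dots,u\}}|^2. \tag{A2}$$

**Step 2:** The operation $[\cdot]_t$ as an average. Let $\eta_j=2e^{\mathrm i\varphi_j}$, where the angles are independent with density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then $E\eta_j=1$ and $E\eta_j^h=0$ for $h\ge2$. For $f$ analytic on a neighborhood of $\{\|z\|_{\max}\le2|t|\}$, termwise integration gives
$$[f]_t=E_\eta f(t\eta). \tag{A3}$$

**Step 3:** Bounds on a polydisc. Let $\|z\|_{\max}\le4\rho\le1/(4M)$. From $\log\Phi(z)=\sum_{h\ge1}\mathrm{tr}\{(2\,\mathrm{diag}(z)\Sigma_T)^h\}/(2h)$ we obtain
$$\Big|\log\Phi(z)-\sum_jz_j\sigma_{jj}\Big|\le Cs\rho^2. \tag{A4}$$

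By (2) and conditional independence, $E|g_1(z)|^2\le E\prod_jf_j(X_j)$, where
$$f_j(x)=1+2\,\mathrm{Re}(z_j)x^2+8B|z_j|^2(1+x^4)\ge0.$$
Take $\kappa=\lceil M^2\rceil$, so that $\Sigma_T\preceq\kappa\,\mathrm{diag}(\Sigma_T)$. Expanding the $\kappa$th power gives
$$Ef_j(X_j)^\kappa\le1+2\kappa\,\mathrm{Re}(z_j)\sigma_{jj}+C\rho^2.$$
Hence (A1) and (A4) yield
$$E|g_1(z)-\phi(z)|^2\le E|g_1(z)|^2\le V|\Phi(z)|^2,\qquad V=e^{Cs\rho^2}. \tag{A5}$$

Now fix $|t|=2\rho$. The variables $\eta_j-1$ are independent, centered and bounded by 3 in modulus. Apply (A4) at $z=t\eta$ and at $z=(t,\dots,t)$, and then Hoeffding's lemma:
$$\frac{E_\eta|\Phi(t\eta)|^{-4}}{|D_T(t)|^2}\le e^{Cs\rho^2}E_\eta\exp\Big(-4\sum_j\sigma_{jj}\mathrm{Re}\{t(\eta_j-1)\}\Big)\le e^{C's\rho^2}. \tag{A6}$$

**Step 4:** Conclusion. By (A3), Jensen's inequality, independence of the rows, (A5) and (A6),
$$E|\xi_{\{1,\dots,u\}}|^2\le e^{Cs\rho^2}V^u|D_T(t)|^2.$$
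For $u\le s$ we have $\binom bu\ge(b/s)^u$. For large $C_1$ we also have $sV/b\le1/2$. So (A2) shows that $f=\hat D_T/D_T-1$ satisfies
$$E|f(t)|^2\le CKe^{CK\rho^2}/b\qquad\text{on }|t|=2\rho.$$

The function $f$ is analytic on $|t|\le2\rho$. By Cauchy–Schwarz for its Taylor series and Parseval's identity, $\sup_{|t|\le\rho}|f|^2$ is at most $4/3$ times the average of $|f|^2$ over $|t|=2\rho$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** If $N\ge CK$, then $b\ge cN/K$. Fix a batch and a pair $j\in T$. When $\varepsilon\le1/2$, the bound of Lemma A.2 holds for both $T$ and $T\setminus j$ with probability at least $3/4$. Steps 1 and 2 take place on this event.

**Step 1:** Rule (5). Both $\hat W_{jk}^2$ and $\omega_{jk}^2$ lie in $[0,M^2]$. We may therefore assume $N\ge e^{C'K}$ for a large $C'$, since otherwise (a) is trivial after enlarging $C$.

Take $\rho=\rho_0$ and $s=|T|$. On $|t|=\rho_0$ we have $|D_T(t)|\le2^s$, and $|\mathrm{coef}_sD_T|\ge(2/M)^s$. By Cauchy's estimate, the relative error of $\mathrm{coef}_s\hat D_T$ is at most
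$$\varepsilon(M/\rho_0)^s\le e^{CK}N^{-1/2}\le1/2.$$
The same holds for $T\setminus j$. Since $F_j(T)\le M$, we get $|\tilde F_j(T)-F_j(T)|\le e^{CK}N^{-1/2}$.

**Step 2:** Rule (7). For $x=\frac12(M+M^{-1})+\frac12(M-M^{-1})\cos\varphi$, the Poisson kernel identity reads
$$\frac1x=\frac{1-q^2}{1+2q\cos\varphi+q^2}=1+2\sum_{h\ge1}(-q)^h\cos h\varphi.$$
Thus $|P_\ell(x)-1/x|\le2q^{\ell+1}/(1-q)=(M-1)q^\ell$ on $[1/M,M]$. The Chebyshev recurrence gives $\sum_h|\pi_h|\le C^\ell$.

Take $\rho=\rho_0\sqrt{\ell/K}$. If the constant in the hypothesis of (b) is large, then $N\ge CK$ and $\varepsilon^2\le K^2C^\ell/N\le1/4$.

On $|t|\le\rho$, the ratio (6) has modulus at most 2. So $\hat D_{T\setminus j}/\hat D_T$ is analytic there and lies within $8\varepsilon$ of (6). Cauchy's estimate gives
$$|\tilde F_j(T)-\{P_\ell(\Sigma_T)\}_{jj}|\le8\varepsilon(2\rho)^{-\ell}\sum_h|\pi_h|\le\{K^2(C_2K/\ell)^\ell/N\}^{1/2}.$$
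This is at most $q^\ell$ if the constant in (b) exceeds $C_2/q^2$. Hence $|\tilde F_j(T)-F_j(T)|\le Mq^\ell$.

**Step 3:** Uniformity. Let $\delta_0$ be the bound from Step 1 or Step 2. There are at most $p^{2K+2}$ pairs $(j,T)$, and $F_j(T)\in[1/M,M]$. By the median bound, every $\hat F_j(T)$ is within $\delta_0$ of $F_j(T)$, outside an event of probability at most $p^{2K+2}e^{-J/8}\le p^{-3}$.

Then $\hat d_j$ and $\hat d_{j,k}$ are within $\delta_0$ of the two maxima in (3). It follows that $|\hat W_{jk}^2-\omega_{jk}^2|\le3M\delta_0$ for all $j,k$. The second bound follows from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. ∎

**Lemma A.3.** For $y\ge0$, let $f_y$ be the density of $|\sqrt y+\xi|$, where $\xi$ is standard normal. Then $H^2(f_y,f_{y'})\le(y-y')^2/2$.

**Proof.** We have $f_y(x)=f_0(x)e^{-y/2}\cosh(\sqrt y\,x)$. The score in $y$ is
$$-\frac12+\frac{x\tanh(\sqrt y\,x)}{2\sqrt y}.$$
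It is even in $x$, and its derivative in $x$ is at most $\min(|x|,y^{-1/2})$ in magnitude. The Gaussian Poincaré inequality bounds the Fisher information by $\min(1+y,1/y)\le2$. Hence $\int(\partial_y\sqrt{f_y})^2\le1/2$, and the claim follows by integrating in $y$. ∎

**Proof of Theorem 3.** Take $a_j=0$, and $m_j=\pm1$ with mean $\mu$. These errors satisfy Condition 2. We use two standard bounds from Chapter 2 of Ref. [20]. For any test between laws $P$ and $P'$, the sum of the two error probabilities is at least
$$\frac1{2\{1+\chi^2(P',P)\}},\qquad\text{and at least}\qquad\frac12\Big\{1-\frac{H^2(P,P')}2\Big\}^2. \tag{A7}$$

**Part (a).** Let $c'=\min\{1/2,(1-1/M)^2\}$. Set
$$\beta^2=\min(c',1/12)\,\nu^2,\qquad d=\min(K,\lfloor c'/\beta^2\rfloor)\ge1.$$
Let $v$ be the indicator vector of a uniformly random $d$-subset of $\{2,\dots,p\}$, and put $\Sigma_v=I+\beta(e_1v^{\mathrm T}+ve_1^{\mathrm T})$.

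The eigenvalues of $\Sigma_v$ are $1$ and $1\pm\beta\sqrt d$, and it equals the identity outside a block of size $d+1$. So $\Sigma_v^{-1}\in\mathcal G(M,K)$. This inverse has $\omega_{11}=1/(1-d\beta^2)$, and $|\omega_{1j}|\ge\beta$ when $v_j=1$. Its matrix of magnitudes therefore differs from $I$, in the maximum norm, by at least
$$\max(\beta,d\beta^2)\ge c\min\{1,\nu+K\nu^2\}.$$

Let $L_v$ be the likelihood ratio of one observed row with respect to the standard normal law, which is the data law at $\Sigma=I$. For covariances $I+\Delta$ and $I+\Delta'$ with $\|\Delta\|,\|\Delta'\|<1$, the Gaussian likelihood ratios have inner product $\det(I-\Delta\Delta')^{-1/2}$. Averaging over two independent multiplier vectors $m,m'$ gives
$$E_IL_vL_{v'}=E\frac1{1-y},\qquad y=\beta^2m_1m_1'\sum_jv_jv_j'm_jm_j'.$$

Write $h=v^{\mathrm T}v'$. Then $|y|\le h\beta^2\le1/2$, $Ey=h\beta^2\mu^4$ and $Ey^2\le\beta^4(h+h^2\mu^4)$. Since $(1-y)^{-1}\le1+y+2y^2$,
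$$E_IL_vL_{v'}\le1+2h(\beta^2\mu^4+\beta^4)\le1+\frac h{3N}.$$
For $n$ rows, the mixture over $v$ therefore satisfies $1+\chi^2\le Ep^{h/3}$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [19]. Since $d^2\le p^{2/3}$,
$$Ep^{h/3}\le\exp\{d^2(p^{1/3}-1)/(p-1)\}\le e.$$
By (A7), every test between $I$ and the mixture has error sum at least $1/(2e)>1/10$. So $R_\mu$ is at least half the separation, which proves (a).

**Part (b).** We arrange groups of variables in a cycle and change one sign in the cycle.

**Step 1:** Construction. Let $d=\lfloor K/(2r)\rfloor\ge K/(4r)$. Take disjoint groups of nodes $V_0,\dots,V_{2r-1}$. The groups $V_0$ and $V_r$ have one node each, and the others have $d$ nodes. Together they form a block of at most $K$ nodes.

Let $h_1,\dots,h_{2r}$ be independent standard normal variables, and let $\alpha^2=(M-M^{-1})/4$. For $\beta\in(0,1]$ and $\vartheta=\pm1$, define
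$$G_0=\beta\alpha(h_1+\vartheta h_{2r}),\qquad G_l=\alpha(h_l+h_{l+1})\quad(1\le l\le2r-1).$$
For $j\in V_l$, set $X_j=M^{-1/2}\xi_j+|V_l|^{-1/2}G_l$, where the $\xi_j$ are further independent standard normal variables.

The matrix that maps $h$ to $G$ has absolute row and column sums at most $2\alpha$. Hence $\mathrm{Cov}(G)\preceq4\alpha^2I$, and the covariance of the block has spectrum in $[1/M,M]$.

**Step 2:** Separation. The span of the normalized indicators of the groups is invariant under the covariance, which acts there as $\Gamma=M^{-1}I+\mathrm{Cov}(G)$. So the precision entry joining $V_0$ and $V_r$ is $(\Gamma^{-1})_{0r}$.

Let $Q$ be $\Gamma$ with row and column $0$ removed. It is tridiagonal, with diagonal entries $\alpha^2(q+q^{-1})$ and neighboring entries $\alpha^2$. Block inversion gives
$$(\Gamma^{-1})_{0r}=-(\Gamma^{-1})_{00}\,\beta\alpha^2\,e_r^{\mathrm T}Q^{-1}(e_1+\vartheta e_{2r-1}).$$
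For $\vartheta=-1$ this is zero, by the symmetry $l\mapsto2r-l$.

For $\vartheta=1$, substitution shows that $Q\psi=e_1+e_{2r-1}$ is solved by
$$\psi_l=-\frac{(-q)^l+(-q)^{2r-l}}{\alpha^2(1+q^{2r})}.$$
Since $(\Gamma^{-1})_{00}\ge1/M$, in this case
$$|(\Gamma^{-1})_{0r}|\ge\beta q^r/M. \tag{A8}$$

**Step 3:** The distance at $\mu=0$. Let $P_{\mu,\vartheta}$ be the law of one observed row of the block. At $\mu=0$ the observed signs are uniform and independent of the magnitudes, so it suffices to compare the laws of the magnitudes.

Condition on $|h_1|,\dots,|h_{2r}|$. Define
$$b_0=\vartheta\,\mathrm{sgn}(h_1h_{2r}),\qquad b_l=\mathrm{sgn}(h_lh_{l+1})\quad(1\le l\le2r-1).$$
The vector $(b_l)$ is uniform on the sign vectors whose product is $\vartheta$, and $|G_l|$ is determined by $b_l$. Given $(b_l)$, the vectors $(|X_j|)_{j\in V_l}$ are independent, with densities $f_l^{b_l}$, say.

Put $\bar f_l=(f_l^++f_l^-)/2$ and $\tilde f_l=(f_l^+-f_l^-)/2$. Every nonempty proper subproduct of the $b_l$ has mean zero. So the conditional density of all the magnitudes is
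$$\prod_l\bar f_l+\vartheta\prod_l\tilde f_l.$$
For any densities $f,g$ we have $H^2(f,g)\le\int(f-g)^2/(f+g)\le2H^2(f,g)$. The conditional squared Hellinger distance between $\vartheta=1$ and $\vartheta=-1$ is therefore at most
$$2\prod_l\int\frac{\tilde f_l^2}{\bar f_l}\le2\prod_lH^2(f_l^+,f_l^-).$$

For $l\ge1$, changing $b_l$ changes $MG_l^2/|V_l|$ by $(M^2-1)|h_lh_{l+1}|/|V_l|$. By Lemma A.3 and subadditivity of $H^2$ over independent coordinates,
$$H^2(f_l^+,f_l^-)\le\frac{M^4h_l^2h_{l+1}^2}{2|V_l|}.$$
In the same way, $H^2(f_0^+,f_0^-)\le\beta^4M^4h_1^2h_{2r}^2/2$.

Each $h_l$ appears to the fourth power in the product, and $Eh_l^4=3$. By convexity of $H^2$,
$$H^2(P_{0,1},P_{0,-1})\le2(3M^4/2)^{2r}\beta^4d^{-(2r-2)}\le C\beta^4(Cr/K)^{2r-2}. \tag{A9}$$

**Step 4:** Small nonzero means. The likelihood ratio of $P_{\mu,\vartheta}$ with respect to $P_{0,\vartheta}$ at $z$ is
$$E\Big[\prod_j\{1+\mu\,\mathrm{sgn}(z_jX_j)\}\ \Big|\ |X|=|z|\Big]=\sum_A\mu^{|A|}c_A(|z|)\prod_{j\in A}\mathrm{sgn}(z_j),$$
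where $|X|$ is the vector of magnitudes and $|c_A|\le1$. Since $X$ and $-X$ have the same law, $c_A=0$ when $|A|$ is odd. The terms are orthogonal under $P_{0,\vartheta}$. By (8),
$$H^2(P_{\mu,\vartheta},P_{0,\vartheta})\le\chi^2(P_{\mu,\vartheta},P_{0,\vartheta})\le\cosh(K\mu^2)-1\le K^2\mu^4\le\frac1{81N}.$$

Choose $\beta=c\min\{1,(cK/r)^{(r-1)/2}N^{-1/4}\}$, with $c$ so small that (A9) is at most $1/(12N)$. The triangle inequality then gives
$$H^2(P_{\mu,1},P_{\mu,-1})\le\frac2{12N}+\frac8{81N}\le\frac1{3N}.$$

**Step 5:** Many blocks. Take $L=\lfloor p/K\rfloor\ge p^{2/3}/2$ independent blocks, with independent uniform signs $\vartheta$. Let the remaining coordinates be independent standard normal. Every resulting precision matrix lies in $\mathcal G(M,K)$.

The affinity $1-H^2/2$ is multiplicative over the $n$ rows. By (A7), the Bayes error for the sign of one block is at least
$$\tfrac14\{1-1/(6N)\}^{2n}\ge\tfrac14p^{-2/3}\ge\frac1{8L}.$$
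The posterior factorizes over the blocks. So any procedure finds all $L$ signs with probability at most $e^{-1/8}<19/20$.

By Step 2 and (A8), an estimate with entrywise error below $\beta q^r/(2M)$ determines all the signs. Hence $R_\mu\ge\beta q^r/(2M)$. ∎

**Proof of Corollary 1.** We have $R_\mu\le M$ and $p^{-3}<1/20$. Parts (i) and (ii) then follow from Theorems 1, 2(a) and 3(a), since $\nu=\lambda_\mu$ when $|\mu|\ge N^{-1/8}$. Below, $c_3$ denotes the constant in Theorem 3(b).

(iii) The upper bound is Theorem 2(a). Take $r=\lfloor\kappa K\rfloor$ with $\kappa=\min(1/2,c_3q^2/e^2)$. If $r=0$, then $K$ is bounded and Theorem 3(a) applies with $\nu=N^{-1/4}$. Otherwise $q(c_3K/r)^{1/2}\ge e$, so
$$R_\mu\ge c_3\min\{q^r,\ qe^{r-1}N^{-1/4}\}.$$
For $K\le c\log N$ with small $c$, the second term is the smaller one.

(iv) Let $\Lambda=\log N/\log(K/\log N)$. Then $\Lambda\to\infty$ and $\Lambda=o(K)$. For fixed $A,\kappa>0$ and $\ell=\kappa\Lambda+O(1)$,
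$$\ell\log(AK/\ell)=(\kappa+o(1))\log N.$$
If $\kappa<1$, Theorem 2(b) eventually applies, because $K^2=N^{o(1)}$. It gives $R_\mu\le Cq^{\kappa\Lambda/2}$. If $\kappa>1$, Theorem 3(b) with $2r-2=\kappa\Lambda+O(1)$ eventually gives $R_\mu\ge cq^{\kappa\Lambda/2}$. Let $\kappa\to1$.

(v) Here $K\to\infty$. Use Theorem 3(b) with $r=\lceil\gamma/2\rceil+2$, and Theorem 2(b) with $\ell=\lfloor\gamma\rfloor-3$. If $\gamma<4$, use $R_\mu\le M$ for the upper bound instead.

(vi) The classes $\mathcal G(M,K)$ increase with $K$, so Theorem 2 may be applied with a larger $K$.

If $\log K=o(\log N)$, every fixed $\ell$ is eventually admissible in Theorem 2(b) with $\max(K,\ell)$ in place of $K$. Hence $R_\mu\to0$. Otherwise (v) applies along a subsequence, and $R_\mu\not\to0$.

If $K\le A\log N$, apply Theorem 2(b) with $\lceil A\log N\rceil$ in place of $K$ and $\ell=\lfloor\kappa\log N\rfloor$. This is eventually admissible for small $\kappa>0$, since $\kappa\log(CA/\kappa)\to0$ as $\kappa\to0$. The resulting bound is a negative power of $N$.

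Conversely, suppose $K/\log N\to\infty$ along a subsequence. For any fixed $\kappa>0$, Theorem 3(b) with $r=\lceil\kappa\log N\rceil$ eventually gives $R_\mu\ge cN^{-\kappa\log(1/q)}$ on that subsequence. This excludes every polynomial rate. ∎

**Proof of Corollary 2.** On the event of the relevant theorem, the estimate of a zero entry has magnitude at most $x$, and the estimate of a nonzero entry has magnitude greater than $x$. ∎
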